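# Multiple Environments Can Replace Regularization in VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the latent priors in several environments makes the decoder of a variational autoencoder identifiable among injective Borel maps. We ask whether a decoder can also be learned in a class this large. We maximize the likelihood of a finite sample over *all* Borel maps, with no penalty and no injectivity constraint. With one environment, every maximizer is a step function. With enough environments, we prove that for almost every dataset the maximizer is unique, injective and analytic outside a null set, and has an explicit encoder. Above an explicit sample size, this statement uses an arbitrarily small random reweighting of the observations. With or without reweighting, the maximizer is consistent for every injective Borel decoder. Under Gaussian priors, it attains the minimax rate at every Hölder smoothness $\beta\ge1$ simultaneously.

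## 1 Introduction

A variational autoencoder (VAE) explains an observation $Y$ as a noisy image of a latent code $X$. Xi and Bloem-Reddy [24] showed that the decoder is determined by the distribution of the data once the priors of suitable *anchor* environments are fixed. Their theorem asks for no continuity. The decoders need only be Borel and injective, with a common image.

We study their model with Gaussian noise. In environment $c\in\{0,\dots,K\}$,

$$X\sim\nu_c,\qquad \epsilon\sim N(0,I_m),\qquad Y=f(X)+\epsilon, \tag{1}$$

where $X\in\mathbb R^d$ and $\epsilon$ are independent. What happens if the total marginal likelihood proposed in [24] is maximized exactly, on a finite sample, with no restriction on $f$?

With one environment the outcome is poor. The law of $f(X)$ is then arbitrary, so the problem is nonparametric maximum likelihood for a Gaussian mixture [11, 13], whose solutions have finite support [21]. The fitted decoder takes finitely many values, and composing it with any automorphism of the prior gives another maximizer. One might expect the same with several environments, since $n$ observations see an arbitrary Borel function only through $n$ numbers. Our main contribution is that the anchors prevent this.

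**Theorem 1.1** (Informal Statement of Theorems 2.2, 3.1 and 3.3)**.** *Let $d\le m$, and take $d+1$ unit-variance Gaussian anchors with affinely independent means. Maximize the likelihood over all Borel decoders, after an arbitrarily small random reweighting of the observations.*

1. *For almost every dataset, the maximizer is unique, injective and analytic outside a null set.*
2. *It converges to the true decoder whenever the latter is Borel and injective.*
3. *If the true decoder and its encoder have smoothness $\beta\ge1$, the error is of order $(\log n)^{-\beta/2}$, which is minimax optimal.*

*The reweighting is used only for the first claim, and only when $n>d(m+1)$.*

Injectivity, which identifiability theory usually assumes, is therefore a consequence of fitting the model. The first claim does not even require the data to come from (1). Section 2 describes the maximizer on a fixed dataset, and Section 3 compares it with the truth.

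## 2 The Unrestricted Maximum Likelihood Decoder

### 2.1 Model Details

A *decoder* is any Borel map $f:\mathbb R^d\to\mathbb R^m$. Let $g$ be the noise density and $\mu_c^f$ the law of $f(X)$ under $\nu_c$. The density of $Y$ is $q_c^f=g*\mu_c^f$.

Throughout, $K\ge1$, and the priors have pairwise distinct densities

$$p_c(x)=b(x)e^{P_c(x)},\qquad b>0,\quad P_c\text{ a polynomial}. \tag{2}$$

We assume that the likelihood ratio $x\mapsto(p_c(x)/p_0(x))_{c=1}^K$ is injective. These are exponential family anchors as in [24], with a polynomial sufficient statistic. The shared flow used there can be absorbed into $f$. By *Gaussian anchors* we mean $\nu_c=N(\eta_c,I_d)$, with distinct means that affinely span $\mathbb R^d$.

The data $y=(y_1,\dots,y_n)$ carry fixed labels $c_1,\dots,c_n$, and every label occurs. For weights $\alpha\in(0,\infty)^n$, put

$$\ell_\alpha(f)=\sum_{i=1}^n\alpha_i\log L_i(f),\qquad L_i(f)=q^f_{c_i}(y_i). \tag{3}$$

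Unit weights give the total marginal log-likelihood of [24], which we denote by $\ell$.

### 2.2 Existence and Form of the Maximizer

Our starting point adapts Lindsay's convex geometry [11] to a shared decoder.

**Proposition 2.1.** *For every $y$ and $\alpha$, the function $\ell_\alpha$ has a maximizer, and all maximizers have the same likelihood vector $\hat L$. Set*

$$w_i=\alpha_i/\hat L_i,\qquad \varphi_c(z)=\sum_{i:\,c_i=c}w_i\,g(y_i-z).$$

*Then every decoder $f$ satisfies*

$$\sum_iw_iL_i(f)\le\sum_i\alpha_i. \tag{4}$$

*Every maximizer $\hat f$ satisfies, for almost every $x$,*

$$\hat f(x)\in\mathcal M(x):=\operatorname*{arg\,max}_{z\in\mathbb R^m}\ \sum_cp_c(x)\varphi_c(z)\ \subset\ \operatorname{conv}(y_1,\dots,y_n). \tag{5}$$

Thus each environment supplies a weighted kernel density estimate. The code $x$ specifies how to blend these estimates, and the decoder returns a highest mode of the blend.

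### 2.3 Injectivity and Uniqueness

Formula (5) leaves two possibilities open: several modes may tie, and different codes may select the same mode. Both occur with one environment. A genericity assumption on $w$ cannot remove them, because the likelihood chooses $w$.

Define the *collapse set* and the *local means* by

$$\mathcal C=\{z:\nabla\varphi_c(z)=0\text{ for all }c\},\qquad \bar y_c(z)=z+\nabla\log\varphi_c(z).$$

**Theorem 2.2.** *Let $K\le m$. For Lebesgue-almost every $y\in(\mathbb R^m)^n$, the following hold.*

1. *For every $\alpha$, the set $\mathcal C$ is finite. There are an open set $U\subset\mathbb R^d$ and an injective real-analytic map $z:U\to\mathbb R^m$ such that $\mathcal M(x)=\{z(x)\}$ on $U$, and $\mathcal M(x)\subset\mathcal C$ for almost every $x\notin U$.*

2. *For $x\in U$, the point $z=z(x)$ has a unique representation $z=\sum_c\tau_c\bar y_c(z)$ with $\sum_c\tau_c=1$. The code is recovered from*

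$$\frac{p_c(x)}{p_0(x)}=\frac{\tau_c\,\varphi_0(z)}{\tau_0\,\varphi_c(z)},\qquad c=1,\dots,K. \tag{6}$$

3. *The set $\mathcal C$ is empty for Lebesgue-almost every $\alpha$. If $n\le K(m+1)$, it is empty for every $\alpha$.*

*Whenever $\mathcal C$ is empty, $U$ has full measure and every maximizer equals $z(\cdot)$ almost everywhere.*

For Gaussian anchors, the logarithm of (6) is a linear system for $x$. The encoder is then explicit in terms of the $n$ numbers $w_i$.

As an example, take $d=m=1$, anchors $N(\pm\eta,1)$ with $\eta>0$, one observation $\pm t$ from each, and unit weights. By symmetry the two $w_i$ agree, so the maximizer solves $z=t\tanh(\eta x+tz)$. For $t>0$ it is strictly increasing, and for $t>1$ it jumps at $x=0$. The exceptional null set is therefore necessary.

Injectivity of the likelihood ratio is used only to solve (6) for $x$. With between $2$ and $d$ distinct unit-variance Gaussian priors, the uniqueness conclusion still holds. However, (5) makes the maximizer constant along directions orthogonal to all $\eta_c-\eta_0$. For such priors, $d+1$ is the exact number of environments at which the fitted decoder can become injective.

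## 3 Recovering the True Decoder

We now draw the data independently from (1) with decoder $f_0$. Environment $c$ contributes the first $n_c$ terms of an i.i.d. sequence, and $n_c/n$ is bounded below by a positive constant. Let $\hat f_n$ be any maximizer of $\ell_\alpha$, where

$$\sum_i|\alpha_i-1|\le1. \tag{7}$$

This allows unit weights. It also allows independent uniform weights on $[1-1/n,\,1+1/n]$, for which Theorem 2.2 gives $\mathcal C=\emptyset$ almost surely when $K\le m$.

### 3.1 Borel Decoders

**Theorem 3.1.** *Let $f_0$ be any injective Borel map. Almost surely, $\hat f_n\to f_0$ in $\nu_c$-measure for every $c$.*

No continuity or moment condition is placed on $f_0$, and its image need not be known.

### 3.2 Smooth Decoders

For $\beta\ge1$, let $\mathcal F_\beta(B)$ consist of the decoders with $|f(0)|\le B$ that have an encoder $e:\mathbb R^m\to\mathbb R^d$ satisfying

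$$e\circ f=\mathrm{id},\qquad \|Df\|_{C^{\beta-1}}\le B,\qquad \|De\|_{C^{\beta-1}}\le B.$$

Here $C^{\beta-1}$ is the usual Hölder norm. Fix $R>0$ and measure error by

$$\operatorname{err}(f,f_0)=\Big(\int_{|x|\le R}\min\{1,|f(x)-f_0(x)|^2\}\,dx\Big)^{1/2}.$$

Constants may depend on the anchors, dimensions, $R$, $\beta$, $B$ and the lower bound on $n_c/n$. They do not depend on $n$ or on the decoders.

The next result makes strong identifiability quantitative. Only one of the two decoders has to be regular.

**Theorem 3.2.** *Take Gaussian anchors and $f_0\in\mathcal F_\beta(B)$. If a Borel map $f$ satisfies $\max_c\|q_c^f-q_c^{f_0}\|_1\le\varepsilon$, where $0<\varepsilon\le1/2$, then*

$$\operatorname{err}(f,f_0)\le C\,(\log(1/\varepsilon))^{-\beta/2}.$$

Because $f$ is arbitrary, an estimator needs no knowledge of $\beta$ or $B$ to benefit from this bound.

**Theorem 3.3.** *Take Gaussian anchors and $d\le m$. For all sufficiently large $n$:*

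1. *For every $f_0\in\mathcal F_\beta(B)$, with probability at least $1-2/n$,*
$$\operatorname{err}(\hat f_n,f_0)\le C(\log n)^{-\beta/2}.$$
*On the same event, this bound holds for every decoder $f$ with $\ell(f)\ge\ell(f_0)-\sqrt n$.*

2. *Let $B\ge B_0(\beta,d,m)$. For every estimator $\tilde f$, there is an $f_0\in\mathcal F_\beta(B)$ under which $\operatorname{err}(\tilde f,f_0)\ge C^{-1}(\log n)^{-\beta/2}$ with probability at least $1/3$.*

3. *If $f_0$ is a fixed injective affine map, then $\operatorname{err}(\hat f_n,f_0)\le n^{-1/4+o(1)}$ with probability at least $1-2/n$.*

The total ELBO is a lower bound on $\ell$, so the first part covers any trained network whose total ELBO reaches $\ell(f_0)-\sqrt n$. The second part shows that neither regularization nor a larger fixed number of anchors improves the worst-case rate. By the third, the same estimator converges polynomially when the truth is a factor analysis model.

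## 4 Related Works

Our model and objective come from [24]. Its extension [25] explicitly leaves finite-sample behavior to future work. Khemakhem et al. [9] prove recovery for their identifiable VAE in the limit of infinite data. Recent finite-sample results treat linear decoders [10], or minimum-distance estimation over a compact nonlinear class [12]. Approximate identifiability is known under near-isometry or bi-Lipschitz assumptions on the decoders [3, 14]. Those works do not fix anchor priors, so their problems differ from ours. We know of no earlier consistency or minimax result for maximum likelihood over all Borel decoders.

The closest work on exact maximizers concerns one environment. Mattei and Frellsen [13] connect decoders of unlimited capacity to Lindsay's mixture estimator [11]. Wang proved that this estimator has finite support [21] and is unique for almost every dataset [22]. That uniqueness concerns a discrete mixing measure, and does not determine a decoder. Theorem 2.2 determines the map itself, and when $\mathcal C$ is empty its mixing measures have no atoms. To our knowledge, the use of Ax's theorem on curves of critical points of a Gaussian mixture is due to [21]. We extend it to moving weights and to pairs of competing modes. Jiang [7] uses small random weights to obtain sparsity with one environment, whereas here they exclude atoms.

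With known priors, (1) is also an unlinked regression problem. Logarithmic rates are known there under monotonicity [17] or cyclical monotonicity [19]. In our results, multiple environments take the place of these shape constraints.

Section 3 uses several established ideas. Reading latent variables from environment likelihood ratios underlies time-contrastive learning [6]. Identity (12) below is a vector form of least-squares density ratio estimation [8]. Our density estimates follow Pfanzagl [16] and the mixture entropy method [18, 26], and the smoothing step is standard in deconvolution [15].

## 5 Limitations and Future Work

One case of Theorem 2.2 remains open. For unit weights and $n>K(m+1)$, we prove uniqueness and injectivity only outside the region sent to the finite set $\mathcal C$. We expect $\mathcal C$ to be empty for almost every dataset, but have not proved it. Section 3 is unaffected.

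We assume known Gaussian noise and use only the anchor environments. The recovery results require correctly specified anchors and fixed dimensions. We do not claim that the exponent $1/4$ in Theorem 3.3 is optimal. Finally, evaluating (5) requires a global mode of a Gaussian mixture, and we give no efficient algorithm for finding one.

## A Appendix

Section A.1 proves the results of Section 2, and Section A.2 proves those of Section 3.

### A.1 Geometry of the Maximizer

*Proof of Proposition 2.1.* Let $H=\operatorname{conv}(y_1,\dots,y_n)$. Projecting a point outside $H$ onto $H$ brings it strictly closer to every $y_i$. It therefore suffices to maximize over $H$-valued decoders.

By measurable selection, their likelihood vectors form the integral of the correspondence

$$x\mapsto\{(p_{c_i}(x)g(y_i-z))_{i\le n}:z\in H\}.$$

The integral of an integrably bounded, compact-valued measurable correspondence against a nonatomic measure is compact and convex [1]. On this subset of $(0,\infty)^n$, the strictly concave function $\sum_i\alpha_i\log L_i$ has a unique maximizer $\hat L$. Its first-order condition is (4), which extends to all decoders by projection.

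The left side of (4) equals $\int\sum_cp_c(x)\varphi_c(f(x))\,dx$, and $\hat f$ attains equality. Comparison with a measurable selection from $\mathcal M(x)$ gives (5). □

We use two further external results.

**Ax's theorem** ([2], Theorem 3). Let $r\ge1$, and let $\theta_1,\dots,\theta_r$ be real-analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\theta_1,\dots,\theta_r,e^{\theta_1},\dots,e^{\theta_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

**O-minimality** [4, 5, 23]. "Definable" refers to $\mathbb R_{\mathrm{an},\exp}$, which includes all sets described by first-order formulas in polynomials and exponentials.

- A definable set is a finite union of cells that are embedded analytic manifolds. The cells can be chosen so that finitely many given definable maps are analytic on each. In particular, a definable set of positive measure contains a ball.
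- Definable families of nonempty sets have definable selections.
- If all fibers of a definable surjection have dimension $k$, the dimension of its domain is that of its image plus $k$.

The base density $b$ cancels from (5), so $\mathcal M$ is definable.

#### A.1.1 General Position

Consider a partition of the observations into $J\ge2$ blocks. Let $V$ be the span of the differences $y_i-y_j$ within blocks. A *transversal* consists of a point $v_k$ in the affine hull of each block, such that $v_k-v_l\perp V$ for all $k,l$.

**Lemma A.1.1.** *Almost every dataset has the following properties.*

- (G1) *Any $m+1$ or fewer observations are affinely independent.*
- (G2) *The distances $|y_i-y_j|$, $i<j$, are distinct.*
- (G3) *A partition with $\{0\}\ne V\ne\mathbb R^m$ has no transversal if $J\ge3$, and at most one if $J=2$.*
- (G4) *If $n\le K(m+1)$, the affine hulls of the $K+1$ environment samples have no common point.*

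*Proof.* The first two properties are standard.

For (G3), fix a partition and a representative $r_k$ of each block. Use the representatives and the $n-J$ differences from them as coordinates on the space of datasets. If $n-J\ge m$, then generically $V=\mathbb R^m$. Otherwise, generically $V=\bigoplus_kV_k$, where $V_k$ is spanned by the differences in block $k$. Let $\pi_k$ be orthogonal projection onto $V$, followed by projection onto the summand $V_k$. These maps depend only on the differences.

A transversal has the form $v_k=r_k+\delta_k$ with $\delta_k\in V_k$. Applying $\pi_k$ to $v_k-v_l$ gives $\delta_k=\pi_k(r_l-r_k)$ for every $l\ne k$. This proves uniqueness. If $J\ge3$, choose $k$ with $V_k\ne\{0\}$ and two other indices $l,l'$. Then $\pi_k(r_l-r_{l'})=0$, which holds only for a null set of representatives.

For (G4), the vectors $(1,y_i)$ of environment $c$ span a generic subspace of $\mathbb R^{m+1}$, of codimension $\max\{0,m+1-n_c\}$. These codimensions sum to at least $(K+1)(m+1)-n\ge m+1$, so the subspaces generically intersect in $\{0\}$. □

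#### A.1.2 Branches of Critical Points

Fix an arbitrary $w\in(0,\infty)^n$. Choose a line $x(t)$ on which every $P_c-P_{c'}$, $c\ne c'$, is nonconstant. Such a line passes through every point: take a direction on which none of the leading homogeneous parts vanishes.

A *branch* is an analytic curve $z(t)$, defined on an interval, of critical points of $\sum_cp_c(x(t))\varphi_c$. Put

$$\rho_i(t)=w_i\exp\big(P_{c_i}(x(t))-|y_i-z(t)|^2/2\big).$$

The critical point equation is

$$z=\frac{\sum_i\rho_iy_i}{\sum_i\rho_i}. \tag{8}$$

**Lemma A.1.2.** *Consider the functions $\rho_i$ from one or two branches on a common interval.*

1. *They are positive multiples of Laurent monomials in algebraically independent functions $u_1,\dots,u_r$. In particular, pairwise nonproportional ones are linearly independent.*
2. *Two of them can be proportional only if their indices belong to the same environment.*

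*Moreover, for every $y$ and $w$, each $\varphi_c$ has finitely many critical points.*

*Proof.* Modulo positive constants, these functions generate a finitely generated torsion-free multiplicative group. Choose monomials $u_1,\dots,u_r$ in them that form a basis. The $\log u_k$ are then linearly independent over $\mathbb Q$ modulo constants.

By (8), the coordinates of each branch lie in $\mathbb R(u)$. Hence every $\log\rho_i$, and so every $\log u_k$, lies in $\mathbb R(t,u)$. If $r=0$, the branches and all the $P_c(x(t))$ are constant, contrary to the choice of line. So $r\ge1$, and Ax's theorem forces $t,u_1,\dots,u_r$ to be algebraically independent. This proves the first claim.

If functions with indices $i,j$ are proportional, taking logarithms shows that the polynomial $(P_{c_i}-P_{c_j})(x(t))$ lies in $\mathbb R(u)$. It must be constant, so $c_i=c_j$.

The last claim is known (see [21]), and we include its short proof. An infinite critical set of $\varphi_c$ would contain a nonconstant analytic arc. Repeat the construction on that arc, using only environment $c$ and omitting $P_c$. Now every $\log u_k$ lies in $\mathbb R(u)$, so Ax's theorem gives $r=0$. By (8) the arc is constant, a contradiction. □

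For the rest of this subsection, assume (G1)–(G3). Partition the indices of a branch into *blocks* $I_1,\dots,I_J$ according to proportionality of the $\rho_i$. Each block lies in one environment, so $J\ge K+1$. Define

$$\sigma_k=\sum_{i\in I_k}\rho_i,\qquad v_k=\sigma_k^{-1}\sum_{i\in I_k}\rho_iy_i.$$

The $v_k$ are constant, and the functions $\sigma_k$ are linearly independent.

**Lemma A.1.3.** *The $v_k$ form a transversal. If the branch avoids $\mathcal C$, then one of the following holds.*

- (a) *Every block is a singleton.*
- (b) *$K=1$, the blocks are the two environments, their transversal is unique, and $v_1\ne v_2$.*

*Proof.* For $i,j$ in one block, constancy of $\rho_i/\rho_j$ means that $(y_i-y_j)\cdot z$ is a constant $\kappa$. By (8),

$$\sum_k\sigma_k\big((y_i-y_j)\cdot v_k-\kappa\big)=0.$$

Every coefficient vanishes, so the $v_k$ form a transversal.

If all $v_k$ were equal, then $z$ and every $\bar y_c(z)$ would equal their common value, giving $z\in\mathcal C$. A branch avoiding $\mathcal C$ therefore has some $v_k\ne v_l$, and so $V\ne\mathbb R^m$. Now apply (G3). □

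**Lemma A.1.4** (No ties)**.** *Let $z,z'$ be branches on a common interval, with $z$ avoiding $\mathcal C$. If $\sum_i\rho_i=\sum_i\rho_i'$ identically, then $z=z'$.*

*Proof.* By Lemma A.1.2, the blocks of the two branches can be matched so that $\sigma_k=\sigma'_k$, with matched blocks in the same environment. In case (b), the two partitions coincide and have the same transversal. Equation (8) then gives $z=z'$.

In case (a), there is an environment-preserving permutation $\pi$ with $\rho_i=\rho'_{\pi i}$. Taking logarithms and subtracting the equations for $i$ and $j$ gives

$$(y_i-y_j)\cdot z-(y_{\pi i}-y_{\pi j})\cdot z'=\kappa_{ij}$$

for a constant $\kappa_{ij}$. Substitute (8) for both branches. Linear independence of the $\rho_k$ yields

$$(y_i-y_j)\cdot y_k-(y_{\pi i}-y_{\pi j})\cdot y_{\pi k}=\kappa_{ij}\quad\text{for all }k.$$

Subtracting the case $k=j$ from the case $k=i$ gives $|y_i-y_j|=|y_{\pi i}-y_{\pi j}|$. By (G2), $\pi$ preserves each pair $\{i,j\}$. Taking $j$ in a different environment from $i$ shows that $\pi i=i$. Hence $z=z'$. □

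**Lemma A.1.5** (Full rank)**.** *Let $K\le m$. On a branch avoiding $\mathcal C$, the points $\bar y_0(z(t)),\dots,\bar y_K(z(t))$ are affinely independent for some $t$.*

*Proof.* In case (b), these points are $v_1\ne v_2$. In case (a), affine independence is equivalent to

$$\bigwedge_{c=0}^K\Big(\sum_{i:\,c_i=c}\rho_i\,(1,y_i)\Big)\ne0.$$

Order the Laurent monomials in $u$ lexicographically. Each factor has a unique leading term, with index $i_c$ say. The leading coefficient of the product is a positive multiple of $\bigwedge_c(1,y_{i_c})$, which is nonzero by (G1). Since the $u_k$ are algebraically independent, the product does not vanish identically. □

*Proof of Theorem 2.2, parts 1 and 2.* Lemma A.1.2 shows that $\mathcal C$ is finite. Consider two definable sets of codes:

- those $x$ for which $\mathcal M(x)$ contains distinct points $z,z'$ with $z\notin\mathcal C$;
- those $x$ for which some $z\in\mathcal M(x)\setminus\mathcal C$ has affinely dependent local means.

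If either had positive measure, it would contain a segment of a line of the kind chosen above. Definable selection and analytic cell decomposition would give branches on a subinterval, contradicting Lemma A.1.4 or Lemma A.1.5. Both sets are therefore null.

Outside them, either $\mathcal M(x)\subset\mathcal C$, or $\mathcal M(x)=\{z(x)\}$ with affinely independent local means. Decompose the latter set of codes into cells on which $z$ is analytic, and let $U$ be the union of the open cells. On $U$, the critical point equation reads

$$\sum_cp_c(x)\varphi_c(z)\,(\bar y_c(z)-z)=0.$$

Thus the unique barycentric coordinates $\tau_c$ of $z$ are proportional to $p_c(x)\varphi_c(z)$. This proves (6). The likelihood ratio is injective, so $z(x)$ determines $x$. □

#### A.1.3 Excluding Collapse

It is not enough to show that collapse requires an exceptional $w$, because many weights $\alpha$ can produce the same $w$. We compare the dimension of the exceptional set with the dimension of this ambiguity.

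Let $\gamma_c(z)\in\mathbb R^n$ have entries $g(y_i-z)\mathbf 1\{c_i=c\}$, so that $\varphi_c=w\cdot\gamma_c$. Call $z,z'\in\mathcal C$ *tied* if $\varphi_c(z)=\varphi_c(z')$ for all $c$. Define

$$N(w)=\operatorname{span}\{\gamma_c(z)-\gamma_c(z'):z,z'\text{ tied},\ 0\le c\le K\},$$

$$W_r(y)=\{w\in(0,\infty)^n:\mathcal C\ne\emptyset,\ \dim N(w)=r\}.$$

**Lemma A.1.6.** *For almost every $y$ and every $r$, the set $W_r(y)$ is empty or has dimension less than $n-r$.*

*Proof.* Fix any $y$, and let $y^h$ be obtained by translating the observations of environment $0$ by $h\in\mathbb R^m$. Consider the definable set $Z=\{(w,h):w\in W_r(y^h)\}$. For fixed $w$, the shift $h$ must be a difference between a critical point of $\varphi_1$ and one of the untranslated $\varphi_0$. By Lemma A.1.2, projection of $Z$ to $w$ is finite-to-one. Its image $W$ therefore has the same dimension as $Z$.

Decompose $W$ into cells on which we can analytically select a shift $h(w)$, together with $r$ tied pairs and environment labels giving a basis of $N$. On each cell, differentiate the identities

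$$w\cdot(\gamma_c(z)-\gamma_c(z'))=0.$$

The terms from the variation of $z$, $z'$ and $h$ vanish, since $\nabla\varphi_c(z)=\nabla\varphi_c(z')=0$. Every tangent vector to the cell is thus orthogonal to $N$. Hence $\dim Z\le n-r$.

For almost every $h$, the fiber $W_r(y^h)$ is then empty or has dimension at most $n-r-m$. The exceptional datasets form a definable set, which meets each family $\{y^h\}_h$ in a null set. Fubini's theorem finishes the proof. □

**Lemma A.1.7.** *Assume (G1)–(G3) and $K\le m$. Let weights $\alpha,\alpha'$, with all entries at least $\alpha_*>0$, produce $w,w'$. Put $\delta=\log w'-\log w$, coordinatewise. Then*

$$\alpha_*|\delta|^2\le(\alpha'-\alpha)\cdot\delta. \tag{9}$$

*If $w=w'$, then*

$$\alpha'-\alpha\in\operatorname{diag}(w)N(w). \tag{10}$$

*Proof.* Apply (4) for each weight vector to a maximizer for the other. This gives $\sum_i\alpha_ie^{\delta_i}\le\sum_i\alpha'_i$ and $\sum_i\alpha'_ie^{-\delta_i}\le\sum_i\alpha_i$. Adding and rearranging,

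$$(\alpha'-\alpha)\cdot\delta\ge\sum_i\big[\alpha_i(e^{\delta_i}-1-\delta_i)+\alpha_i'(e^{-\delta_i}-1+\delta_i)\big]\ge\alpha_*|\delta|^2.$$

If $w=w'$, the maximizers $\hat f,\hat f'$ select from the same sets $\mathcal M(x)$. By part 1 of Theorem 2.2, almost everywhere they either agree or take values $z,z'$ in the finite set $\mathcal C$. In the latter case,

$$\sum_ce^{P_c(x)}(\varphi_c(z)-\varphi_c(z'))=0.$$

The analytic functions $e^{P_c}$ are linearly independent, since they have distinct orders of growth along our line. For an untied pair, this equation therefore holds only on a null set. It follows that

$$\hat L'-\hat L=\sum_c\int p_c(x)\big[\gamma_c(\hat f'(x))-\gamma_c(\hat f(x))\big]dx\in N(w).$$

Multiplying by $\operatorname{diag}(w)$ gives (10). □

*Proof of Theorem 2.2, part 3.* A point of $\mathcal C$ lies in the convex hull of every environment sample. So (G4) proves the claim for $n\le K(m+1)$.

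For general $n$, fix $y$ as in Lemmas A.1.1 and A.1.6. Write $a(\alpha)=\log w(\alpha)$, which is locally Lipschitz by (9). Decompose each set $\log W_r(y)$ into analytic cells. Each cell $S$ has codimension greater than $r$, so it has a definable unit normal field with

$$\xi(a)\notin\operatorname{diag}(e^a)N(e^a). \tag{11}$$

After refining the cells, we may assume that $\xi$ is analytic. It suffices to show that $a^{-1}(S)$ is null for each cell.

Suppose instead that $a^{-1}(S)$ contains a compact set $E$ of positive measure. On the compact subset $a(E)$ of $S$, the field $\xi$ is Lipschitz and

$$|\xi(a)\cdot(a'-a)|\le C|a'-a|^2.$$

Define $F_t(\alpha)=\alpha+t\,\xi(a(\alpha))$ on $E$. This map multiplies distances by at least $1-Ct$, so $F_t(E)$ has measure at least $(1-Ct)^n|E|$. Both $E$ and $F_t(E)$ lie in the closed $t$-neighborhood of $E$, whose measure tends to $|E|$. They must therefore intersect for all small $t>0$.

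Choose $\alpha,\alpha'\in E$ with $\alpha'=F_t(\alpha)$, and write $a,a'$ for their images. By (9),

$$\alpha_*|a'-a|^2\le t\,\xi(a)\cdot(a'-a)\le Ct|a'-a|^2.$$

For small $t$ this forces $a'=a$. Then (10) contradicts (11). □

### A.2 Recovery Analysis

Write $q_c=q_c^{f_0}$ and $\hat q_c=q_c^{\hat f_n}$. For a probability vector $\omega$, let $\nu=\sum_c\omega_c\nu_c$ and $s=(d\nu_c/d\nu)_{c=0}^K$. Unless stated otherwise, $\omega$ is uniform, so that $s$ is bounded, continuous and injective.

Let $\Psi:\mathbb R^m\to\mathbb R^{K+1}\times\mathbb R^m$, with first coordinates $\Psi_0,\dots,\Psi_K$. Whenever the terms are integrable, expanding the square gives

$$\|\Psi\circ f-(s,0)\|_{L^2(\nu)}^2=\|s\|^2_{L^2(\nu)}+\sum_c\int G_c\,d\mu_c^f,\qquad G_c=\omega_c|\Psi|^2-2\Psi_c. \tag{12}$$

The left side compares $f(x)$ with $x$ point by point. The right side depends on $f$ only through the laws $\mu_c^f$, which the data let us estimate.

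#### A.2.1 Consistency

*Proof of Theorem 3.1.* We first show that the fitted densities converge. Put $k_{c,\mu}=2q_c/(q_c+g*\mu)$. Index these functions by the sub-probability measures $\mu$, which form a compact metrizable space in the vague topology. They lie in $[0,2]$ and are pointwise continuous in $\mu$. They therefore satisfy a uniform strong law of large numbers ([20], Example 19.8).

Let $\hat k_c=2q_c/(q_c+\hat q_c)$. Apply (4) to $f_0$, and use $2u/(1+u)\le(1+u)/2$ with $u=q_{c_i}(y_i)/\hat q_{c_i}(y_i)$. This gives $\sum_i\alpha_i(\hat k_{c_i}(y_i)-1)\le0$. By (7), the corresponding unweighted sum is at most $1$. On the other hand,

$$\int(\hat k_c-1)q_c=\int\frac{(q_c-\hat q_c)^2}{2(q_c+\hat q_c)}\ge\tfrac14\|q_c-\hat q_c\|_1^2.$$

The uniform law now gives $\|\hat q_c-q_c\|_1\to0$ almost surely. Dividing characteristic functions by that of $g$ shows that $\mu_c^{\hat f_n}\to\mu_c^{f_0}$ weakly for every $c$.

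Fix a data sequence with this property, and let $X\sim\nu$. The laws of $(X,\hat f_n(X))$ are tight. Any subsequential limit $(X,Z)$ satisfies

$$\mathbb E[s_c(X)\psi(Z)]=\int\psi\,d\mu_c^{f_0}$$

for bounded continuous $\psi$, and hence for bounded Borel $\psi$. Averaging over $c$ shows that $Z$ has the law of $f_0(X)$.

An injective Borel map has Borel image and Borel inverse. Let $\psi=s\circ f_0^{-1}$ on the image, and $\psi=0$ elsewhere. The expansion in (12) gives

$$\mathbb E|\psi(Z)-s(X)|^2=\|\psi\circ f_0-s\|^2_{L^2(\nu)}=0.$$

Since $s$ is injective, $Z=f_0(X)$ almost surely. Thus $(X,\hat f_n(X))$ converges in law to $(X,f_0(X))$. For every continuous $F$,

$$\limsup_n\mathbb E\min\{1,|\hat f_n(X)-f_0(X)|\}\le2\,\mathbb E\min\{1,|F(X)-f_0(X)|\}.$$

Continuous maps are dense for convergence in measure, so the left side is zero. Each $\nu_c$ is at most $(K+1)\nu$, which finishes the proof. □

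#### A.2.2 Stability

*Proof of Theorem 3.2.* Let $e$ be an encoder for $f_0$ as in the definition of $\mathcal F_\beta(B)$. With $\tanh$ applied coordinatewise, set

$$\Psi(z)=\big(s(e(z)),\ \tanh(z-f_0(e(z)))\big).$$

For Gaussian anchors, $s$ is a multiple of a softmax of affine functions, so all its derivatives are bounded. Hence $\|\Psi\|_{C^\beta}\le C$. Also $\Psi\circ f_0=(s,0)$.

The code $x$ is an affine function of the ratios $\log(s_c(x)/s_0(x))$. Consequently $\min\{1,|x'-x|\}\le C|s(x')-s(x)|$ for $|x|\le R$ and all $x'$. Combine this with $|z-f_0(x)|\le|z-f_0(e(z))|+C|e(z)-x|$ to obtain

$$\operatorname{err}(f,f_0)\le C\,\|\Psi\circ f-(s,0)\|_{L^2(\nu)}. \tag{13}$$

Choose a real even Schwartz function $\chi$ whose Fourier transform is supported in the unit ball and equals $1$ near the closed ball of radius $1/2$. For $\lambda\ge1$, let $\Psi_\lambda=\Psi*\lambda^m\chi(\lambda\,\cdot)$. All nonconstant moments of $\chi$ vanish, so Taylor's theorem gives $\|\Psi_\lambda-\Psi\|_\infty\le C\lambda^{-\beta}$.

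Form $G_c$ from $\Psi_\lambda$ as in (12). It is bounded by $C$ and has Fourier support in $\{|\xi|\le2\lambda\}$. Define $k$ by $\hat k(\xi)=\hat\chi(\xi/4\lambda)e^{|\xi|^2/2}$. Then $G_c=g*k*G_c$ and $\|k\|_1\le C\|\hat k\|_{H^m}\le Ce^{9\lambda^2}$. Therefore

$$\Big|\int G_c\,d(\mu_c^f-\mu_c^{f_0})\Big|=\Big|\int(k*G_c)(q_c^f-q_c)\Big|\le Ce^{9\lambda^2}\varepsilon.$$

Apply (12) with $\Psi_\lambda$ to both $f$ and $f_0$, and subtract. Together with the approximation bound, this gives

$$\|\Psi\circ f-(s,0)\|^2_{L^2(\nu)}\le C\lambda^{-2\beta}+Ce^{9\lambda^2}\varepsilon.$$

Take $\lambda^2=\log(1/\varepsilon)/18$ and use (13). If this makes $\lambda<1$, the claim follows from boundedness of the loss. □

#### A.2.3 Minimax Rates

For $f_0\in\mathcal F_\beta(B)$ we have $|Y|\le C(1+|X|)+|\epsilon|$. Let $R_n=A\sqrt{\log n}$ with $A$ a large constant. With probability at least $1-1/n$, all observations lie in $\mathcal B=\{|y|\le R_n\}$. The next lemma is the standard mixture entropy bound [18, 26], written for several samples.

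**Lemma A.2.1.** *Let $f_0\in\mathcal F_\beta(B)$ and $\Delta\ge0$. For large $n$, with probability at least $1-2/n$, the data lie in $\mathcal B$ and every decoder with $\ell(f)\ge\ell(f_0)-\Delta$ satisfies*

$$\max_c\|q_c^f-q_c\|_1^2\le C(\Delta+\log^{m+1}n)/n.$$

*Proof.* Put $\zeta=n^{-3}$ and consider $g(y-z)$ as a function of $y\in\mathcal B$. If $|z|>2R_n$, it is at most $\zeta$. Otherwise, Taylor expansion of $e^{y\cdot z}$ approximates it within $\zeta$ by $g(y)$ times a polynomial of degree $O(\log n)$.

So on $\mathcal B$, all Gaussian mixtures lie within $\zeta$ of a bounded subset of one linear space of dimension $O(\log^mn)$. Any set of $(K+1)$-tuples of mixtures therefore contains a $6\zeta$-net, in the supremum norm on $\mathcal B$, of size at most $\exp(C\log^{m+1}n)$.

Take such a net for the tuples $q'$ with

$$\mathcal H(q'):=\sum_cn_c\Big(1-\int\sqrt{q'_cq_c}\Big)\ge C_1(\Delta+\log^{m+1}n).$$

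Suppose the data lie in $\mathcal B$ and one of these tuples has likelihood ratio at least $e^{-\Delta}$. Then some net element $q'$ satisfies

$$\prod_i\frac{(q'_{c_i}+6\zeta\mathbf 1_{\mathcal B})(y_i)}{q_{c_i}(y_i)}\ge e^{-\Delta}.$$

Markov's inequality for the square root bounds the probability of this event by $\exp(\Delta/2-\mathcal H(q')+n\sqrt{6\zeta|\mathcal B|})$. The last term in the exponent tends to zero. For large $C_1$, the union over the net has probability at most $1/n$. Finally, use $\|q'_c-q_c\|_1^2\le8(1-\int\sqrt{q_c'q_c})$. □

*Proof of Theorem 3.3, part 1.* When the data lie in $\mathcal B$, so do almost all values of $\hat f_n$, by (5). Both $\hat q_c$ and $q_c$ then lie between $n^{-C}$ and $1$ on $\mathcal B$. From $\ell_\alpha(\hat f_n)\ge\ell_\alpha(f_0)$ and (7), we get

$$\ell(\hat f_n)\ge\ell(f_0)-C\log n. \tag{14}$$

Now apply Lemma A.2.1 with $\Delta=\sqrt n$, followed by Theorem 3.2. □

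*Proof of part 2.* Let $\lambda^2=8\log n$ and $\delta=\lambda^{-\beta}/2$. Define

$$f_\pm(x)=(x_1\pm\delta\sin(\lambda x_1),\,x_2,\dots,x_d,\,0,\dots,0).$$

The derivative of the first coordinate in $x_1$ lies in $[1/2,3/2]$, and its $C^{\beta-1}$ norm is bounded independently of $\lambda$. Inverting this coordinate gives encoders with uniform bounds. Thus $f_\pm\in\mathcal F_\beta(B_0)$ for a constant $B_0$. For large $n$, also $\operatorname{err}(f_+,f_-)\ge\delta/C$.

Fix $c$ and $y$, and put

$$Q(x,\theta)=p_c(x)\,g\big(y-(x_1+\delta\sin\theta,x_2,\dots,x_d,0,\dots,0)\big),$$

$$\bar q_c(y)=\frac1{2\pi}\int_0^{2\pi}\!\!\int Q\,dx\,d\theta.$$

The two densities at $y$ are $\int Q(x,\lambda x_1)\,dx$ and $\int Q(x,\lambda x_1+\pi)\,dx$. For fixed $\theta$, the dependence of $Q$ on $x_1$ is Gaussian with variance $1/2$. Hence

$$\Big|\int Q(x,\theta)e^{ij\lambda x_1}dx\Big|=e^{-j^2\lambda^2/4}\int Q(x,\theta)\,dx.$$

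Expand $Q$ in a Fourier series in $\theta$. Termwise integration is valid because $|\partial_\theta^2Q|\le Cp_c$. The constant term contributes $\bar q_c$, so

$$|q_c^{f_\pm}-\bar q_c|\le\bar q_c\sum_{j\ne0}e^{-j^2\lambda^2/4}\le Cn^{-2}\bar q_c.$$

The laws of the full sample under $f_+$ and $f_-$ are thus within $C/n$ in total variation. No estimate can be within less than $\operatorname{err}(f_+,f_-)/2$ of both decoders. Under one of them, the error is therefore at least this large with probability at least $(1-C/n)/2$. □

*Proof of part 3.* Use (12) with $\nu=\nu_0$, so that each $s_c$ is the exponential of an affine function. Choose an affine left inverse $e$ of $f_0$, and set

$$\Psi(z)=\big(s(e(z)),\ z-f_0(e(z))\big).$$

Again $\Psi\circ f_0=(s,0)$, and the proof of (13) applies unchanged.

Each $G_c$ is a quadratic polynomial plus a finite linear combination of functions $e^{v\cdot z}$. Hence $G_c=g*\tilde G_c$ for a function $\tilde G_c$ of the same form, with $|\tilde G_c(y)|\le Ce^{C|y|}$. Equations (12) and (13) give

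$$\operatorname{err}(\hat f_n,f_0)^2\le C\sum_c\int e^{C|y|}\,|\hat q_c-q_c|\,dy.$$

Work on the event of Lemma A.2.1 with $\Delta=C\log n$, which covers $\hat f_n$ by (14). There $|\hat f_n|\le R_n$ almost everywhere, so Gaussian tail bounds make the integral over $\{|y|>2R_n\}$ at most $C/n$. The remaining integral is at most $e^{2CR_n}\|\hat q_c-q_c\|_1\le n^{-1/2+o(1)}$. Taking square roots proves the claim. □
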